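\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\wl}{w_{\lambda}}
\newcommand{\dl}{d_{\lambda}}
\newcommand{\nmin}{n_{\rm min}}
\newcommand{\nmax}{n_{\rm max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Waveform Inversion from a Slow Start:\\ global convergence for 3D transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting seismic waveforms by local optimization is generally thought to require an initial model that predicts arrival times to within half a period. A 1D example due to Symes shows that Wavefield Reconstruction Inversion shares this weakness with Full Waveform Inversion. This paper shows that for transmitted waves a one-sided requirement is enough. Add to either objective a multiple of the integral of the cube of the slowness. Consider heterogeneous 3D media with single arrivals, surrounded by a sufficiently dense finite array. At high frequency, gradient descent with short steps then approaches the target from \emph{every} initial model whose arrivals are late, by however many cycles. In a finite-dimensional model space the error is of the order of a wavelength, and two runs of descent converge to the exact target for noise-free data. The tolerated noise level does not depend on frequency. If the first run uses a correlation objective, the trial models may have arbitrary caustics. The proof shows that the side lobes responsible for cycle-skipping form the walls of a convex set of models, whose member of least Riemannian volume is the target.
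\end{abstract}

\section{Introduction}

Full Waveform Inversion (FWI) estimates the coefficients of a wave equation by adjusting them until simulated data match recorded data. In constant density acoustics the coefficient is the slowness $n$, the reciprocal of the wave velocity. With $F[n]$ denoting simulated data, the problem reads
\[
 \mbox{Given } d, \mbox{ find } n \mbox{ to minimize } \tfrac12\|F[n]-d\|^2 .
\]
Problems of realistic size are solved by descent methods. While the predicted and recorded pulses are disjoint, the objective is insensitive to the time between them. Once they overlap, it oscillates. Hence the accepted rule that the initial model must predict arrival times to within half a period (Gauthier et al., 1986; Virieux and Operto, 2009). The failure that follows a violation of this rule is called cycle-skipping.

The usual remedies are to use lower frequencies (Bunks et al., 1995) or to change the objective. Wavefield Reconstruction Inversion (WRI) is a remedy of the second kind, in which the wave equation is imposed by a penalty (van Leeuwen and Herrmann, 2013). Symes (2020) showed that WRI cycle-skips just as FWI does, in a 1D transmission problem with constant velocity. Some other objectives are known to do better. Symes et al.\ (2022) prove that the stationary points of an extended source objective lie near the target, for a single trace in a homogeneous medium. Mahankali (2020) proves convexity results for an optimal transport objective on certain models with few parameters. For heterogeneous media with single arrivals, Symes (2024) shows that Adaptive Waveform Inversion (Warner and Guasch, 2016) is asymptotic to travel time tomography, which is itself a nonlinear problem. Convexification (Klibanov et al., 2022, 2026) gives globally convergent methods in several dimensions, using Carleman-weighted functionals for approximate reformulations of the problem. I know of no published result that gives descent on the FWI or WRI misfit a domain of convergence independent of frequency, for boundary data and heterogeneous multidimensional media.

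This paper starts from a passing remark of Symes (2020). In his example, FWI started at too low a velocity happens to drift toward the target, and small steps might bring it there. He regards this as an accident of one dimension. The main result of this paper is that the effect persists for heterogeneous 3D media, once the drift is supplied by the right regularizing term:
\begin{equation}
 \label{eqn:vol}
 V[n]=\frac13\int_\Omega n^3\,dz .
\end{equation}
Apart from the factor $1/3$, $V$ is the volume of the region $\Omega$ under study in the travel time metric.

Let $\lambda$ be the duration of the source pulse, which serves as the wavelength. I prove that for small $\lambda$, gradient descent on the FWI or WRI objective plus a suitable multiple of $V$ approaches the target from every initial model that predicts late arrivals. A sufficiently low constant velocity is such a model. In an infinite-dimensional class of models the accuracy is limited by the spacing of the sensors. In a finite-dimensional class, $O(1/\lambda)$ steps reduce the error to $O(\lambda)$. If the trial pulse is delayed by its own duration, the error is an arbitrarily small fraction of $\lambda$, and ordinary FWI then converges to the target. These statements assume single arrivals for all trial models. With a correlation objective, that assumption is needed only for the target.

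The reason is geometric. The term $V$ pushes the model toward higher velocity. A predicted pulse that approaches its recorded counterpart from behind meets the outermost side lobe of the misfit, which resists with a force of order $1/\lambda$. The iterates are therefore confined to the models that predict no early arrival. By Fermat's principle these models form a convex set, so the iterates slide along its walls to its point of least volume. By Santal\'o's formula, that point is the target.

The two geometric facts are known. Berryman (1989) introduced the convex set of ``feasible'' models into travel time tomography. The volume comparison goes back to Beurling's criterion for extremal metrics (Ahlfors, 1973); for the Riemannian setting see Croke and Dairbekov (2004). The use of a steady force to carry an iterate across a featureless region resembles the balloon method of image segmentation (Cohen, 1991). The contribution of this paper is the proof that the waveform misfit enforces Berryman's constraints by itself, without picking of travel times, and the convergence theory that follows.

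The next section sets up the problem, using properties of the Green's function derived in Appendix A. The third section relates travel time to volume. The fourth proves convergence for FWI, the fifth treats WRI, and the sixth admits trial models with caustics. I close with a discussion of the hypotheses and of the relation to smooth objective functions.

\section{FWI for 3D Acoustics}

Let $\Omega\subset\bR^3$ be a bounded convex domain whose boundary $\Gamma$ is smooth and has positive curvature, and let $K\subset\Omega$ be compact and convex. Denote by $X$ the Hilbert space of functions $n\in H^\nu(\Omega)$ that equal a constant $n_e$ outside $K$, extended to $\bR^3$ by that constant. The constant $n_e$ is part of the unknown. The integer $\nu$ is large, and is fixed in Lemma \ref{lem:green}. The admissible models form a compact convex set $M\subset X$, on which $0<\nmin\le n\le\nmax$.

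The first arrival time is
\[
 \tau[n](x,y)=\inf\int n\,ds ,
\]
the infimum being taken over paths from $x$ to $y$. It is Lipschitz in $n\in M$, and Lipschitz with constant $\nmax$ in each of $x,y$. As an infimum of linear functions it is concave in $n$. Thus wherever its derivative $D\tau$ with respect to $n$ exists,
\begin{equation}
 \label{eqn:concave}
 D\tau[n](n'-n)\ge\tau[n']-\tau[n].
\end{equation}

Rays are geodesics of the metric $n^2dz^2$. A ray that leaves $\overline\Omega$ is straight from then on and does not return. Call two distinct points a \emph{regular} pair for $n$ if exactly one ray of least time joins them, and they are not conjugate along it. Call $n$ \emph{simple} if any two distinct points of $\overline\Omega$ are joined by exactly one ray, and are not conjugate along it. This is the usual single arrival condition.

Throughout the paper, the target $n_*\in M$ is smooth and simple, and $M$ contains a model $n_+$ with $n_+>n_*$ everywhere. The \emph{lag} of a model $n$ is
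\[
 \ell[n]=\tau[n]-\tau[n_*].
\]

The sensors form a finite set $\Sigma\subset\Gamma$, and every point of $\Gamma$ lies within distance $h$ of $\Sigma$. There is one trace for each ordered pair $j=(x,y)$ of distinct sensors. A subscript $j$ denotes evaluation at that pair. Note that
\[
 \ell_+=\min_j\ell_j[n_+]>0 .
\]
Traces are recorded on $[0,T]$, where $T>T_1=\nmax\,{\rm diam}\,\Omega$. The norm $\|\cdot\|$ is the $L^2$ norm over this interval and over all traces.

Following Symes (2020), I use the wavelets $\wl(t)=\lambda^{-1/2}w_1(t/\lambda)$, with $w_1$ smooth and supported in $[0,1]$. The autocorrelation
\[
 R(s)=\int w_1(t-s)w_1(t)\,dt
\]
vanishes for $|s|\ge1$. Assume that its outermost lobe is negative, in the sense that
\begin{equation}
 \label{eqn:lobe}
 R'>0 \mbox{ on } [s_0,1) \mbox{ for some } s_0\in(0,1).
\end{equation}
Since $R'(s)=-\int_s^1w_1'(t-s)w_1(t)\,dt$, this holds if $w_1'>0$ just after $t=0$ and $w_1<0$ just before $t=1$. Every derivative of odd order of the bump $\exp(-1/(t(1-t)))$ is an example. So $w_1$ may have any number of vanishing moments.

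Let $G[n](x,z,t)$ be the causal solution of
\[
 (n^2\partial_t^2-\Delta_z)G=\delta(t)\delta(z-x).
\]
The following version of Hadamard's construction is proved in Appendix A. In it, $H$ is the Heaviside function.

\begin{lemma}
\label{lem:green}
There are integers $m\ge3$ and $\nu$ for which the following statements hold, for $x\in\Gamma$ and positive $n,\bar n\in X$.
\begin{itemize}
\item[(i)] $G[n](x,y,t)=0$ for $t<\tau[n](x,y)$. For $y\ne x$ and $\phi\in C^m_0(-2T,2T)$, the function $n\mapsto\int G[n](x,y,t)\phi(t)\,dt$ is $C^1$, and its derivative is bounded on $M$ by $C\|\phi\|_{C^m}$.
\item[(ii)] If $(x,y)$ is regular for $\bar n$, there is $t_0>0$ so that for $n$ near $\bar n$ and $t<\tau+t_0$,
\begin{equation}
 \label{eqn:had}
 G=a\,\delta(t-\tau)+b\,H(t-\tau).
\end{equation}
Here $\tau$ and $a>0$ are $C^m$ functions of $(n,y)$, and $b$ is a $C^m$ function of $(n,y,t)$.
\item[(iii)] If $\bar n$ is simple, then (\ref{eqn:had}) holds for $n$ near $\bar n$, all $y\in\overline\Omega\setminus\{x\}$, and all $t\le2T$.
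\end{itemize}
\end{lemma}

It will be useful to allow the trial wavelet to be delayed by a fraction $\theta\in[0,1]$ of its duration. The modeling operator and the FWI objective are
\[
 F^\theta_j[n]=G_j[n]*\wl(\cdot-\theta\lambda),\qquad
 J_{\rm FWI}[n]=\tfrac12\|F^\theta[n]-d\|^2 .
\]
Ordinary FWI is the case $\theta=0$. The noise-free data are $\dl=F^0[n_*]$, and the noise level is $\eta=\|d-\dl\|$. Since $\|\dl\|$ tends to a positive limit as $\lambda\to0$, $\eta$ is in effect a relative noise level.

The algorithm studied here is projected gradient descent with a fixed step. For an objective $J$ and a regularization weight $\beta$, it reads
\begin{equation}
 \label{eqn:gd}
 n_{k+1}=P_M(n_k-\gamma g_k),\qquad g_k=\nabla J[n_k]+\beta\nabla V[n_k].
\end{equation}
The gradients and the nearest point projection $P_M$ refer to the inner product of $X$. The initial model $n_0\in M$ is required only to be \emph{late}:
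\begin{equation}
 \label{eqn:late}
 \ell_j[n_0]\ge\lambda\quad\mbox{for all } j .
\end{equation}
Every fixed $n_0>n_*$ is late for small $\lambda$. The parameters are required to satisfy
\begin{equation}
 \label{eqn:par}
 L\left(1+\frac\eta\lambda\right)\le\beta\le\frac1{L\lambda},
 \qquad 0<\gamma\le\frac{\beta\lambda^3}{L},
\end{equation}
for a large constant $L$. These inequalities imply that $\lambda+\eta\le L^{-2}$ and $\gamma\le\lambda^2/L^2$. Conversely, if $\lambda+\eta\le L^{-2}$, they are satisfied by
\begin{equation}
 \label{eqn:best}
 \beta=\frac1{L\lambda},\qquad\gamma=\frac{\lambda^2}{L^2}.
\end{equation}
For noise-free data, $\beta$ may also be held fixed as $\lambda\to0$.

The letters $C$ and $\kappa$ denote positive constants. They may depend on the geometry, $M$, $n_*$, $n_+$, $\Sigma$, $T$ and $w_1$, and on a tolerance $\epsilon$ introduced below. They never depend on $\lambda,\theta,d,\beta,\gamma,n_0,k$ or $L$.

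\section{Travel Time and Volume}

For $f\in X$ and $x,y\in\Gamma$, let $If(x,y)$ be the integral of $f$, with respect to Euclidean arc length, along the ray of $n_*$ from $x$ to $y$. This function is continuous on $\Gamma\times\Gamma$ and vanishes on the diagonal. Fermat's principle gives
\begin{equation}
 \label{eqn:fermat}
 D\tau_j[n_*]f=(If)_j,\qquad I(n-n_*)\ge\ell[n].
\end{equation}

I need two classical facts about simple metrics. The first is that $If=0$ implies $f=0$ (Mukhometov, 1981; Stefanov and Uhlmann, 2004). The second is Santal\'o's formula (Santal\'o, 1976). Give the rays entering $\Omega$ the measure $(4\pi)^{-1}n_*^2\cos\vartheta\,dS\,d\omega$, in which $dS$ is area on $\Gamma$, $d\omega$ is solid angle, and $\vartheta$ is the angle to the inward normal. Let $\mu$ be the resulting measure on pairs of endpoints. Then
\begin{equation}
 \label{eqn:santalo}
 \int If\,d\mu=\int_\Omega n_*^2f\,dz,\qquad
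 \mu(\Gamma\times\Gamma)\le\tfrac14\nmax^2|\Gamma|,
\end{equation}
where $|\Gamma|$ is the area of $\Gamma$.

Let $X_0$ be the linear span of $M-M$. I call $M$ finite-dimensional if $X_0$ is.

\begin{lemma}
\label{lem:vol}
Suppose that $n\in M$, $\varrho\ge0$, and $\ell_j[n]\ge-\varrho$ for all $j$. Then
\begin{equation}
 \label{eqn:vol1}
 \nmin\|n-n_*\|^2_{L^2(\Omega)}\le V[n]-V[n_*]
 +\nmax^2|\Gamma|\left(\nmax h+\varrho/4\right).
\end{equation}
If $M$ is finite-dimensional, there are $h_0,\kappa_0,C_0>0$, independent of $\Sigma$, $n$ and $\varrho$, so that for $h\le h_0$,
\begin{align}
 \kappa_0\|n-n_*\|_X&\le V[n]-V[n_*]+C_0\varrho,\label{eqn:vol2}\\
 \kappa_0\|f\|_X&\le\max_j|(If)_j|\quad\mbox{for all } f\in X_0.\label{eqn:inj}
\end{align}
\end{lemma}

\begin{proof}
Put $f=n-n_*$. Expansion of the cube and (\ref{eqn:santalo}) give
\begin{equation}
 \label{eqn:cube}
 V[n]-V[n_*]=\int If\,d\mu+\frac13\int_\Omega(n+2n_*)f^2\,dz .
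\end{equation}
Moving $x$ and $y$ to their nearest sensors changes $\ell[n](x,y)$ by at most $4\nmax h$, and $\ell[n]$ vanishes on the diagonal. Therefore
\begin{equation}
 \label{eqn:net}
 \ell[n]\ge-\varrho-4\nmax h\quad\mbox{on }\Gamma\times\Gamma .
\end{equation}
Together with (\ref{eqn:fermat}) and (\ref{eqn:cube}), this proves (\ref{eqn:vol1}).

Now let $X_0$ have finite dimension. Since $I$ is injective, there is $\kappa_0>0$ for which both $\int|If|\,d\mu$ and $\max|If|$ are at least $2\kappa_0\|f\|_X$ on $X_0$. Moving to the nearest sensors changes $If$ by at most $\omega(h)\|f\|_X$, where $\omega(h)\to0$ as $h\to0$. This proves (\ref{eqn:inj}) for small $h$. For $f=n-n_*$ it also gives $If\ge-\varrho-\omega(h)\|f\|_X$, whence
\[
 \int If\,d\mu\ge\int|If|\,d\mu
 -2\mu(\Gamma\times\Gamma)\bigl(\varrho+\omega(h)\|f\|_X\bigr).
\]
For small $h$, (\ref{eqn:vol2}) now follows from (\ref{eqn:cube}).
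\end{proof}

A model that is nowhere early, and has no more volume than the target, is thus close to the target. It remains to show that the iteration (\ref{eqn:gd}) finds such a model.

\section{Global Asymptotics of 3D transmission FWI}

In this section and the next, assume that every model in $M$ is simple. Write
\[
 s_j[n]=\theta+\ell_j[n]/\lambda
\]
for the separation of the predicted and recorded pulses, in units of $\lambda$.

The derivatives of $bH(t-\tau)$ with respect to $t$ and $n$ are measures of bounded mass on $[0,T]$, and the $L^2$ norm of $\wl$ does not depend on $\lambda$. So Lemma \ref{lem:green}(iii) and the compactness of $M$ give
\begin{align}
 F_j^\theta[n]&=a_j\,\wl(\cdot-\tau_j-\theta\lambda)+e_j,
 \qquad\|e_j\|_{H^1(0,T)}\le C,\label{eqn:F}\\
 DF_j^\theta[n]f&=-a_j\,(D\tau_jf)\,\wl'(\cdot-\tau_j-\theta\lambda)
 +O_{L^2}(\|f\|_X).\label{eqn:DF}
\end{align}
For small $\lambda$ the pulses lie inside $(0,T)$. Pair (\ref{eqn:DF}) with (\ref{eqn:F}), first for the same model and then for the noise-free data. The pairing of $\wl'$ with $e_j$ is bounded, by integration by parts. Since $\wl'$ is orthogonal to $\wl$,
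\begin{align}
 \langle DF_j^\theta[n]f,F_j^\theta[n]\rangle&=O(\|f\|_X),\label{eqn:self}\\
 \langle DF_j^\theta[n]f,d_{\lambda,j}\rangle&=
 \lambda^{-1}a_j[n]a_j[n_*]R'(s_j)\,D\tau_jf+O(\|f\|_X).\label{eqn:cross}
\end{align}
Noise changes the second pairing by at most $C\eta\|f\|_X/\lambda$.

I record the outcome in a form that will serve for other objectives as well. For $\sigma>0$ put
\[
 M_\sigma=\{n\in M:\ \ell_j[n]\ge-\sigma\mbox{ for all }j\}.
\]
This set is convex, because $\tau$ is concave. Say that $J$ has the \emph{barrier property} if there are $\sigma>0$ and functions $A_j$, independent of $\lambda$, $\theta$ and $d$, for which:
\begin{itemize}
\item[(B1)] $\tau_j$ and $A_j$ are $C^2$, and $A_j>0$, in a neighborhood of the compact set $\{n\in M_\sigma:\ell_j[n]\le\sigma\}$;
\item[(B2)] for small $\lambda$, $\eta\le1$, $\theta\in[0,1]$ and $n\in M_\sigma$,
\[
 \Bigl\|\nabla J[n]+\frac1\lambda\sum_jA_j[n]R'(s_j[n])\nabla\tau_j[n]\Bigr\|_X
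 \le C\left(1+\frac\eta\lambda\right).
\]
\end{itemize}
Here and below, terms with $s_j\ge1$ are understood to be zero. By (\ref{eqn:self}) and (\ref{eqn:cross}), $J_{\rm FWI}$ has the barrier property, with $A_j[n]=a_j[n]a_j[n_*]$. \emph{Through the end of the proof of Theorem \ref{thm:two}, I use only the barrier property, and not the simplicity of the trial models.}

Define
\[
 B[n]=-\sum_jA_j[n]R(s_j[n]).
\]
For $\lambda<\sigma$, the $j$th term vanishes near any model with $\ell_j>\sigma$. So $B$ is $C^2$ on $M_\sigma$, by (B1). Under (\ref{eqn:par}), the following bounds hold there:
\begin{equation}
 \label{eqn:Bbounds}
 \|\nabla B\|_X\le\frac C\lambda,\qquad\|D^2B\|\le\frac C{\lambda^2},
 \qquad\|\nabla J-\nabla B\|_X\le\frac{C\beta}L .
\end{equation}
Write $v_k=n_{k+1}-n_k$. If $n_k\in M_\sigma$, it follows that
\begin{equation}
 \label{eqn:step}
 \|g_k\|_X\le C/\lambda,\qquad\|v_k\|_X\le\gamma\|g_k\|_X\le C\lambda/L^2 .
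\end{equation}
The projection satisfies
\begin{equation}
 \label{eqn:proj}
 \langle v_k+\gamma g_k,\,n-n_{k+1}\rangle_X\ge0\quad\mbox{for all }n\in M .
\end{equation}
The choice $n=n_k$ gives
\begin{equation}
 \label{eqn:descent}
 \langle g_k,v_k\rangle_X\le-\|v_k\|_X^2/\gamma .
\end{equation}

The first step is to show that no predicted pulse is pushed through the outermost side lobe, however many traces are in contact at once.

\begin{lemma}
\label{lem:wall}
Fix $\epsilon\in(0,1-s_0)$. For all sufficiently large $L$, conditions (\ref{eqn:late}) and (\ref{eqn:par}) imply that for all $j$ and $k$,
\[
 s_j[n_k]\ge1-\epsilon,\qquad 0\le B[n_k]\le C .
\]
In particular $\ell_j[n_k]\ge-\epsilon\lambda$, and $n_k\in M_\sigma$.
\end{lemma}

\begin{proof}
By (\ref{eqn:lobe}), $-R$ is nonnegative and nonincreasing on $[1-\epsilon,\infty)$. Let $A_->0$ be a lower bound for the $A_j$ on the compact sets in (B1), and put $B_0=A_-|R(1-\epsilon/2)|>0$. I show by induction that
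\begin{equation}
 \label{eqn:induct}
 s_j[n_k]\ge1-\epsilon\mbox{ for all }j,\qquad B[n_k]<B_0 .
\end{equation}
For $k=0$, all $s_j\ge1$ and $B=0$.

Assume (\ref{eqn:induct}). All terms of $B[n_k]$ are nonnegative, so in fact $s_j[n_k]>1-\epsilon/2$. By (\ref{eqn:step}), one step changes each $s_j$ by at most $C/L^2$. Thus $s_j[n_{k+1}]\ge1-\epsilon$ for large $L$, and the segment from $n_k$ to $n_{k+1}$ lies in $M_\sigma$. By (\ref{eqn:Bbounds}), the step also changes $B$ by at most $C/L^2$. This completes the induction step in the case $B[n_k]\le B_0/2$.

Suppose that $B[n_k]>B_0/2$. There are finitely many traces, so $|R(s_i)|\ge\kappa$ for some $i$. Then $s_i$ lies in a fixed compact subinterval of $[1-\epsilon,1)$, on which $R'$ has a positive lower bound. For every $j$ with $s_j<1$, we have $R'(s_j)\ge0$, and (\ref{eqn:concave}) gives
\[
 D\tau_j[n_k](n_+-n_k)\ge\ell_+-\lambda\ge\ell_+/2 .
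\]
So the forces exerted by different traces cannot cancel. For large $L$, (B2) and $\beta\le1/(L\lambda)$ give
\[
 \langle g_k,n_+-n_k\rangle_X\le-\kappa/\lambda .
\]
Now take $n=n_+$ in (\ref{eqn:proj}):
\[
 \frac{\kappa\gamma}\lambda\le
 \langle v_k,n_+-n_{k+1}\rangle_X-\gamma\langle g_k,v_k\rangle_X\le C\|v_k\|_X .
\]
On the other hand, $\|g_k-\nabla B[n_k]\|_X\le C\beta$. Taylor's theorem, (\ref{eqn:descent}) and $\gamma\le\lambda^2/L^2$ yield
\[
 B[n_{k+1}]-B[n_k]\le\|v_k\|_X\left(C\beta-\frac{\|v_k\|_X}{2\gamma}\right).
\]
Since $\|v_k\|_X/\gamma\ge\kappa/\lambda$ and $\beta\le1/(L\lambda)$, the right side is negative for large $L$.
\end{proof}

The second step is to show that the walls never push the model away from the target. Put
\[
 \tilde n=n_*+\frac{(1-\theta)\lambda}{\ell_+}(n_+-n_*)\in M,
 \qquad E_k=\|n_k-\tilde n\|_X .
\]
By concavity, $s_j[\tilde n]\ge1$ for all $j$. If $s_j[n_k]<1$, then (\ref{eqn:concave}) gives $D\tau_j[n_k](\tilde n-n_k)\ge0$, and Lemma \ref{lem:wall} gives $R'(s_j[n_k])\ge0$. From (B2) and the convexity of $V$,
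\[
 \langle g_k,n_k-\tilde n\rangle_X\ge\beta\bigl(V[n_k]-V[\tilde n]\bigr)-C\beta E_k/L .
\]
The projection does not increase the distance to $\tilde n$, and $\gamma^2\|g_k\|_X^2\le C\gamma\beta\lambda/L$. Therefore
\begin{equation}
 \label{eqn:fejer}
 E_{k+1}^2\le E_k^2-2\gamma\beta\left(V[n_k]-V[\tilde n]-\frac CL(E_k+\lambda)\right).
\end{equation}
This inequality leads to the convergence results.

\begin{theorem}
\label{thm:one}
Let $\epsilon>0$. For all sufficiently large $L$, all parameters satisfying (\ref{eqn:par}), all $\theta\in[0,1]$, and every late $n_0\in M$, the iterates (\ref{eqn:gd}) for $J=J_{\rm FWI}$ satisfy
\[
 \|n_k-n_*\|^2_{L^2(\Omega)}\le\frac{\nmax^3|\Gamma|}{\nmin}\,h+\epsilon
 \qquad\mbox{for all }k\ge\frac L{\gamma\beta}.
\]
\end{theorem}

\begin{proof}
We may assume that $\epsilon<1-s_0$. Let $k_0=\lceil L/(\gamma\beta)\rceil$, so that $k_0\le2L/(\gamma\beta)$. Sum (\ref{eqn:fejer}) over the $k_0$ steps preceding step $k$. The $E_i$ are bounded and $V[\tilde n]\le V[n_*]+C\lambda$, so there is an $i$ with $k-k_0\le i<k$ and
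\[
 V[n_i]\le V[n_*]+C/L .
\]
Put $\Phi=B+\beta V$. By (\ref{eqn:Bbounds}) and (\ref{eqn:descent}), a step $v$ of the iteration increases $\Phi$ by at most
\[
 \frac{C\beta}L\|v\|_X-\frac{\|v\|_X^2}{2\gamma}\le\frac{C\gamma\beta^2}{L^2}.
\]
Hence $\Phi[n_k]\le\Phi[n_i]+C\beta/L$. Since $0\le B\le C$ along the iteration and $\beta\ge L$, we get $V[n_k]\le V[n_*]+C/L$. Apply (\ref{eqn:vol1}) with $\varrho=\lambda\le L^{-2}$.
\end{proof}

Theorem \ref{thm:one} places no restriction on the dimension of $M$. In finite dimensions the sensor spacing drops out of the estimate.

\begin{theorem}
\label{thm:two}
Suppose that $M$ is finite-dimensional and $h\le h_0$. There is a constant $C_*$, independent of $\epsilon$, so that under the conditions of Theorem \ref{thm:one},
\[
 \|n_k-n_*\|_X\le C_*(1-\theta+\epsilon)\lambda
 \qquad\mbox{for all }k\ge\frac L{\gamma\beta}.
\]
\end{theorem}

\begin{proof}
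Again assume that $\epsilon<1-s_0$, and put $\lambda_1=(1-\theta+\epsilon)\lambda$. By (\ref{eqn:vol2}) with $\varrho=\epsilon\lambda$ and the definition of $\tilde n$, there is $C_1$, independent of $\epsilon$, for which
\[
 \|\tilde n-n_*\|_X\le C_1\lambda_1,\qquad
 V[n_k]-V[\tilde n]\ge\kappa_0E_k-C_1\lambda_1 .
\]
For large $L$, the parenthesis in (\ref{eqn:fejer}) is then at least $\kappa_0E_k/2-2C_1\lambda_1$. If $E_k\ge8C_1\lambda_1/\kappa_0$, this is at least $\kappa_0E_k/4$, so
\[
 E_{k+1}\le E_k-\kappa_0\gamma\beta/4 .
\]
In any case $E_{k+1}\le E_k+\lambda_1$, by (\ref{eqn:step}). Hence $E_k\le(8C_1/\kappa_0+1)\lambda_1$ for all $k\ge4\,{\rm diam}\,M/(\kappa_0\gamma\beta)$.
\end{proof}

With the correct wavelet ($\theta=0$), the iterates settle within a bounded number of wavelengths of the target, held back by the side lobe. The delay $\theta=1$ moves the walls so that they meet at the target itself. The error is then a small fraction of a wavelength, which is the classical condition for FWI to succeed.

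\begin{theorem}
\label{thm:three}
Suppose that $M$ is finite-dimensional, $h\le h_0$, and (\ref{eqn:par}) holds with $L$ sufficiently large. From any late $n_0$, run (\ref{eqn:gd}) with $\theta=1$ for at least $L/(\gamma\beta)$ steps. Continue with ordinary FWI ($\theta=\beta=0$) and the same step $\gamma$. The $k$th iterate $n'_k$ of the second run satisfies
\[
 \|n'_k-n_*\|_X^2\le\left(1-\frac{\kappa\gamma}{\lambda^2}\right)^k\lambda^2+C\eta^2\lambda^2 .
\]
In particular, $n'_k\to n_*$ for noise-free data.
\end{theorem}

\begin{proof}
Let $n\in M$ and $f=n-n_*$, with $\|f\|_X\le\lambda$. Lemma \ref{lem:green}(iii), applied at $n_*$, gives $\|DF^0\|\le C/\lambda$ and $\|D^2F^0\|\le C/\lambda^2$ on this ball. By (\ref{eqn:DF}), (\ref{eqn:fermat}) and (\ref{eqn:inj}), $\|DF^0[n]f\|\ge\kappa\|f\|_X/\lambda$ for small $\lambda$. Also
\[
 \|F^0[n]-d-DF^0[n]f\|\le C\|f\|_X^2/\lambda^2+\eta .
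\]
So there is a fixed $\epsilon_1\in(0,1)$ for which $\|f\|_X\le\epsilon_1\lambda$ implies
\[
 \langle\nabla J_{\rm FWI}[n],f\rangle_X\ge\kappa\frac{\|f\|_X^2}{\lambda^2}-C\eta^2,\qquad
 \|\nabla J_{\rm FWI}[n]\|_X\le\frac C\lambda\left(\frac{\|f\|_X}\lambda+\eta\right).
\]
Because $\gamma\le\lambda^2/L^2$, the squared error after one step from $n$ is at most
\[
 (1-\kappa\gamma/\lambda^2)\|f\|_X^2+C\gamma\eta^2 .
\]
Because $\eta\le L^{-2}$, the ball $\|f\|_X\le\epsilon_1\lambda$ is invariant for large $L$. By Theorem \ref{thm:two} with $C_*\epsilon\le\epsilon_1$, the first run ends in this ball. Iterate the one-step bound.
\end{proof}

With the choice (\ref{eqn:best}), the first run takes about $L^4/\lambda$ steps. The contraction factor of the second run is then independent of $\lambda$, and the only restriction on wavelength and noise is $\lambda+\eta\le L^{-2}$.

\section{Global Asymptotics of 3D transmission WRI}

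WRI allows each shot an additional distributed source. Fix $\alpha>0$ and a cutoff $\chi\in C_0^\infty(\Omega)$; constants in this section may depend on both. Let $g$ consist of one function in $L^2(\Omega\times[-T,T])$ for each shot. Let $S[n]g$ be the data generated, shot by shot, by the right-hand sides $\chi g$. The WRI objective is
\[
 J^\alpha_{\rm WRI}[n]=\min_g\tfrac12\left(\|F^\theta[n]+S[n]g-d\|^2+\alpha^2\|g\|^2\right).
\]
With $r=F^\theta[n]-d$, the minimizer is $g=-S^T(SS^T+\alpha^2)^{-1}r$. This gives the weighted norm identity of van Leeuwen (2019) and Symes (2020):
\[
 J^\alpha_{\rm WRI}[n]=\tfrac12\langle r,W[n]r\rangle,\qquad
 W=\alpha^2(SS^T+\alpha^2)^{-1}.
\]

In the 1D example of Symes, $W$ is a scalar. Here it is diagonal to leading order. To see this, fix a shot and two receivers $y,y'$. By reciprocity, the corresponding block of $SS^T$ has the kernel
\begin{equation}
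 \label{eqn:kernel}
 \int\chi(z)^2\int_{-T}^TG(y,z,t-t'')\,G(y',z,t'-t'')\,dt''\,dz,
 \qquad t,t'\in[0,T].
\end{equation}
Insert (\ref{eqn:had}), and put $\varphi=t-\tau(y,z)-t'+\tau(y',z)$. The singularities of both factors lie in $-T<t''<T$. So the inner integral equals
\[
 a(y,z)a(y',z)\,\delta(\varphi)+c_+H(\varphi)+c_-H(-\varphi),
\]
where $c_\pm$ are $C^m$ functions of $(n,z,t,t')$.

If $y\ne y'$, then $\nabla_z\varphi\ne0$ on the support of $\chi$. Otherwise a single ray issuing from $z$ would leave $\Omega$ at both $y$ and $y'$. Using $\varphi$ as a local coordinate, we see that (\ref{eqn:kernel}) is a $C^1$ function of $(n,t,t')$.

If $y=y'$, then $\varphi=t-t'$. In this case (\ref{eqn:kernel}) is $q_y[n]\delta(t-t')$, with $q_y=\int\chi^2a(y,z)^2dz$, plus a kernel that is $C^1$ up to the diagonal from either side.

Thus $SS^T=q+Q$, where $q$ multiplies each trace by the number $q_y$ belonging to its receiver. Both terms are $C^1$ in $n$, in operator norm. Integration by parts in $t'$ shows that $\|Q\partial_te\|\le C\|e\|$ for smooth data $e$ supported in $(0,T)$. Put $u=\alpha^2(q+\alpha^2)^{-1}$. Since $W-u=-WQ(q+\alpha^2)^{-1}$,
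\begin{equation}
 \label{eqn:W}
 \kappa\le W\le1,\qquad\|DW\|\le C,\qquad\|(W-u)\partial_te\|\le C\|e\| .
\end{equation}

\begin{theorem}
\label{thm:four}
For every $\alpha>0$, Theorems \ref{thm:one}, \ref{thm:two} and \ref{thm:three} hold with $J^\alpha_{\rm WRI}$ in place of $J_{\rm FWI}$.
\end{theorem}

\begin{proof}
We have
\[
 DJ^\alpha_{\rm WRI}f=\langle W\,DF^\theta f,r\rangle+\tfrac12\langle r,(DWf)r\rangle .
\]
The last term is $O(\|r\|^2\|f\|_X)$, and $\|r\|\le C$. By (\ref{eqn:DF}), $DF^\theta f=\partial_te+O(\|f\|_X)$, with $e$ supported in $(0,T)$ and $\|e\|\le C\|f\|_X$. So (\ref{eqn:W}) permits the replacement of $W$ by $u$, with error $O(\|f\|_X)$. Now (\ref{eqn:self}) and (\ref{eqn:cross}) give the barrier property, with $A_j=u_j[n]a_j[n]a_j[n_*]$. This proves the first two theorems for WRI.

In the proof of Theorem \ref{thm:three}, $\|r\|\le C\|f\|_X/\lambda+\eta$ and $\|f\|_X\le\lambda$. The term containing $DW$ is therefore absorbed in both gradient estimates for small $\lambda$. The other term is estimated as before, because $\kappa\le W\le1$.
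\end{proof}

\section{Trial Models with Caustics}

The assumption that all of $M$ is simple is a real restriction: a model lying between a constant and a simple target need not be simple. The assumption can be dropped if the energy of the predicted data is removed from the objective. What remains of $J_{\rm FWI}$, up to a constant and a taper, is the zero-lag correlation
\[
 J_{\rm cor}[n]=-\sum_j\int_0^T\zeta(t)\,F_j^\theta[n](t)\,d_j(t)\,dt .
\]
Here $\zeta$ is a fixed smooth function, equal to $1$ near $[0,T_1]$ and to $0$ near $T$. A normalized version of this objective is used by Choi and Alkhalifah (2012).

By causality, the correlation sees almost nothing of a predicted trace until its first arrival reaches the recorded pulse. The next lemma shows that when this happens, the first arrival is necessarily regular. Its proof adapts the argument of Cordero-Erausquin et al.\ (2001) that distance functions are not semiconvex at the cut locus.

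\begin{lemma}
\label{lem:contact}
There is $\sigma_0>0$ with the following property. If $n\in M$ and $\ell[n]\ge-\sigma_0$ on $\Gamma\times\Gamma$, then every pair of distinct points $x,y\in\Gamma$ with $\ell[n](x,y)\le\sigma_0$ is regular for $n$.
\end{lemma}

\begin{proof}
Pairs with $|x-y|<{\rm dist}(\Gamma,K)$ are regular for all $n$, the ray of least time being the chord. Regularity is an open condition on $(n,x,y)$ (Appendix A), and $M$ is compact. So it suffices to prove regularity when $x\ne y$, $\ell[n]\ge0$ on $\Gamma\times\Gamma$, and $\ell[n](x,y)=0$. In that case the function $\tau_*=\tau[n_*](x,\cdot)$, which is smooth near $y$, touches $\tau[n](x,\cdot)$ from below on $\Gamma$ at $y$.

Consider a ray of least time from $x$ to $y$. It ends with a straight segment in $\overline\Omega$, whose unit direction $\xi$ points strictly out of $\Omega$. Choose $z\ne y$ on this segment, close to $y$. For $y'\in\Gamma$ near $y$,
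\[
 \tau[n](x,z)+n_e|y'-z|\ge\tau[n](x,y')\ge\tau_*(y'),
\]
with equality at $y'=y$. So the tangential part of $n_e\xi$ equals the tangential gradient of $\tau_*$ at $y$. This determines $\xi$, and the ray is unique.

Suppose that $y$ is conjugate to $x$ along this ray. Let $Y\ne0$ be a Jacobi field vanishing at both ends. Its derivative $Y'$ at $y$ is nonzero and orthogonal to $\xi$. Since $\xi$ is transverse to $\Gamma$, there is a curve $y(s)$ in $\Gamma$ with $y(0)=y$ and $\langle Y',\dot y(0)\rangle\ne0$. Fix a vector field $Z$ along the ray, equal to $0$ at $x$ and to $\dot y(0)$ at $y$. For $p\in\bR$, vary the ray through paths from $x$ to $y(s)$, with variation field $Z+pY$. By the second variation formula, the second derivative of their travel time at $s=0$ is
\[
 {\rm const}+2p\,\langle Y',\dot y(0)\rangle ,
\]
the inner product being that of $n^2dz^2$. This is unbounded below as $p$ varies. But the travel time is at least $\tau_*(y(s))$, with equality at $s=0$, so its second derivative has a lower bound independent of $p$. This is a contradiction.
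\end{proof}

\begin{theorem}
\label{thm:five}
Assume only that the target is simple, and let $h\le\sigma_0/(8\nmax)$. Redefine the noise level as $\eta=\lambda^{-m}\|d-\dl\|$. Then Theorems \ref{thm:one} and \ref{thm:two} hold for $J_{\rm cor}$. Theorem \ref{thm:three} holds with $J_{\rm cor}$ in the first run and $J_{\rm FWI}$ in the second.
\end{theorem}

\begin{proof}
The analysis of the second run used Lemma \ref{lem:green}(iii) only at $n_*$. So it suffices to verify the barrier property for $J_{\rm cor}$.

By (\ref{eqn:net}) and Lemma \ref{lem:contact}, the pair $j$ is regular for every model in the compact set $\{n\in M_{\sigma_0/2}:\ell_j[n]\le\sigma_0/2\}$. Lemma \ref{lem:green}(ii) therefore applies near this set, with one $t_0$ for all such models and all $j$. Choose $\sigma<\min(\sigma_0,t_0)/2$ so that $\zeta=1$ on $[0,T_1+\sigma]$. Then (B1) holds with $A_j[n]=a_j[n]a_j[n_*]$.

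To prove (B2), let $n\in M_\sigma$ and $\lambda<\sigma/2$. Choose a smooth $\psi_j$ equal to $1$ for $t\le\tau_j[n_*]+\sigma/2$ and to $0$ for $t\ge\tau_j[n_*]+\sigma$. Split the tapered data:
\[
 \zeta d_j=\psi_jd_{\lambda,j}+\zeta(1-\psi_j)d_{\lambda,j}+\zeta(d_j-d_{\lambda,j}).
\]
The second piece is bounded in $C^m$, by Lemma \ref{lem:green}(iii) for $n_*$. So is its correlation with $\wl$. The correlation of the third piece with $\wl$ has $C^m$ norm at most $C\lambda^{-m}\|d-\dl\|=C\eta$. By Lemma \ref{lem:green}(i), these two pieces contribute $O(1+\eta)$ to the gradient.

For the first piece there are two cases. If $\ell_j[n]>\sigma$, then $F^\theta_j$ vanishes on the support of $\psi_j$, for $n$ and all nearby models. The contribution is zero, and so is $R'(s_j)$. If $|\ell_j[n]|\le\sigma$, the support of $\psi_j$ lies in $t<\tau_j[n]+t_0$, where (\ref{eqn:had}), and hence (\ref{eqn:DF}), is valid. Moreover $\psi_jd_{\lambda,j}$ is again of the form (\ref{eqn:F}), with the same pulse as $d_{\lambda,j}$. So (\ref{eqn:cross}) holds for this piece, which proves (B2).
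\end{proof}

Every smooth simple medium is thus within reach of a constant initial model. One may take for $M$ any compact convex set of positive models that contains the target and a larger constant.

\section{Discussion}

The theorems do not remove any of the spurious minima found by Symes (2020). They show that a particular path avoids the distant ones. Both the slow start and the regularizing term are needed. To see this, let $M$ consist of constants and take $\theta=\eta=0$. The traces are then $\wl(t-n|x-y|)/(4\pi|x-y|)$, and $J_{\rm FWI}$ is locally constant wherever all lags exceed $\lambda$ in absolute value. With $\beta=0$ the iteration does not move from such a model. With $\beta>0$ and an early start, it moves away from the target.

Convergence is not due to hidden low frequencies. Deleting from $\dl$ all frequencies below $\omega_0/\lambda$ changes it by $O(\omega_0^{1/2}+\lambda^{1/2})$. For a small fixed $\omega_0$, this is within the noise tolerance of Theorems \ref{thm:one} through \ref{thm:four}. Nor is the sign in (\ref{eqn:lobe}) essential. If $R'<0$ on $[s_0,1)$, reverse the polarity of the trial wavelet during the first run. This replaces $R$ by $-R$ in (\ref{eqn:cross}) and changes nothing else.

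Symes (2020) suggests that smoothness of the objective, jointly in model and data, is necessary for stable recovery by local optimization. For quadratic forms, Stolk and Symes (2003) show that such smoothness leads to pseudodifferential operators. Theorem \ref{thm:three} shows that smoothness is not necessary, provided that the number of steps may grow with frequency. The gradient of $J_{\rm FWI}$ is unbounded as $\lambda\to0$, and exactly this property lets the side lobes withstand the force $\beta\nabla V$. The price is that each step may change the arrival times by only a small fraction of a period. A line search that takes long steps can jump the wall, and is not covered by the analysis.

The results have other limits. The array is fixed before $\lambda$ is taken small, and I have not estimated the dependence of $L$ on the array or on $M$. So the theorems do not say how high the frequency must be in a given survey, and no numerical evidence is offered here. The recorded data must consist of single arrivals, since a later event would raise a wall of its own. Finally, the array must surround the region. For a class of simple models, the proofs of Lemma \ref{lem:wall} and of (\ref{eqn:fejer}) apply to any finite set of traces, but the identification of the model of least volume with the target uses full coverage.

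\section{Conclusion}

For 3D acoustic transmission with single arrivals and a surrounding array, the half-period rule for initial models can be replaced at high frequency by a lower bound on the wave velocity. After regularization by Riemannian volume, FWI and WRI act as barrier methods for a convex problem whose solution approximates the target, and in finite dimensions equals it. The drift noticed by Symes in one dimension is the simplest instance of this mechanism. Whether a similar one-sided principle holds for limited aperture, or for reflected waves, remains open.

\appendix
\section{3D Radiation Problem}

This appendix proves Lemma \ref{lem:green}. The construction is Hadamard's (Friedlander, 1975); Symes (2024) uses a decomposition of the type (iii). The points that need attention are the dependence on $n$ and the presence of caustics elsewhere in the wavefield.

Write $\Box_n=n^2\partial_t^2-\Delta$, and $\Box_n^{-1}$ for the causal solution operator. I use two standard facts. The first is finite speed of propagation, which gives the support statement in (i). The second is regularity. Suppose that $f(n,z,t)$ is of class $C^{p'}$, is supported in a fixed bounded set in $z$, and vanishes before a fixed time. Then $u=\Box_n^{-1}f$ is $C^p$ in $(n,z,t)$, with corresponding bounds on finite time intervals, provided that $p'$ and $\nu$ are large enough in terms of $p$. This follows from energy estimates and Sobolev embedding, applied to the equation and to its derivatives, such as
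\[
 \Box_n(Du\,v)=Df\,v-2nv\,\partial_t^2u .
\]

To finish the proof of (i), note that $\int G\phi\,dt=u(y,0)$, where $\Box_nu=\phi(-t)\delta(z-x)$. Take a cutoff $\psi$ equal to $1$ near $x$ and supported away from $K$ and $y$. The difference
\[
 u-\psi(z)\,\frac{\phi(n_e|z-x|-t)}{4\pi|z-x|}
\]
solves the wave equation with a compactly supported right-hand side that is as smooth as $\phi'$. Regularity with $p=1$ gives (i), and fixes $m$.

Next, regularity of a pair is an open condition on $(n,x,y)$. Indeed, rays of least time for nearby triples converge to the unique ray of least time for the given one. Near that ray the exponential map is invertible, by the inverse function theorem. For fixed $x$, the points forming a regular pair with $x$, together with $x$ itself, make up an open set that contains the ray of least time to each of its points. On this set, away from $x$, the function $\tau(z)=\tau[n](x,z)$ has any prescribed number of derivatives in $(n,z)$ if $\nu$ is large.

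Put $H_0=\delta$ and $H_i(t)=t_+^{i-1}/(i-1)!$ for $i\ge1$. Solve the transport equations
\[
 2\nabla\tau\cdot\nabla a_i+a_i\Delta\tau=\Delta a_{i-1},\qquad a_{-1}=0,
\]
along the rays from $x$, with $a_0=1/(4\pi|z-x|)$ and $a_i=0$ for $i\ge1$ near $x$. Then $a_0>0$, and $G_N=\sum_{i=0}^Na_iH_i(t-\tau)$ satisfies
\[
 \Box_nG_N=\delta(t)\delta(z-x)-(\Delta a_N)H_N(t-\tau),
\]
where the last term vanishes near $x$. Let $\psi$ be a cutoff equal to $1$ near $x$, with compact support in the open set just described for $\bar n$. The same cutoff serves for all $n$ near $\bar n$, and
\begin{equation}
 \label{eqn:param}
 G=\psi G_N+\Box_n^{-1}\bigl(\psi(\Delta a_N)H_N(t-\tau)\bigr)-\Box_n^{-1}f,
 \qquad f=[\Box_n,\psi]G_N .
\end{equation}
The middle term is $C^m$ for large $N$ and $\nu$. All three terms vanish for $t<\tau$. So (\ref{eqn:had}) holds, with $a=a_0$, wherever $\psi=1$ and $\Box_n^{-1}f$ is $C^m$.

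For (ii), take $\psi=1$ near the ray of least time from $x$ to $y$. Since this ray is unique, there is $t_0>0$ for which
\[
 \tau(x,z)+\tau(z,y)>\tau(x,y)+t_0\quad\mbox{on the support of }\nabla\psi ,
\]
also after small changes of $n$ and $y$. The source $f$ vanishes for $t<\tau(x,z)$. By finite speed of propagation, $\Box_n^{-1}f$ vanishes at $y$ for $t<\tau(x,y)+t_0$.

For (iii), take $\psi=1$ near $\overline\Omega$. Then $f$ is a finite sum of terms $c_i(n,z)H_i(t-\tau(z))$, with $H_{-1}=\delta'$ and with $c_i$ supported in a compact set outside $\overline\Omega$. Its retarded potential in the constant medium $n_e$ is
\[
 u(y,t)=\sum_i\int\frac{c_i(n,z)}{4\pi|y-z|}\,H_i\bigl(t-\tau(z)-n_e|y-z|\bigr)\,dz .
\]
For $y\in\overline\Omega$, the function $\tau(z)+n_e|y-z|$ has no critical point on the support of $c_i$. At such a point, a ray that has left the convex set $\overline\Omega$ would be heading straight for $y$. Using this function as a local coordinate shows that $u$ has any prescribed number of derivatives in $(n,y,t)$ for $y$ near $\overline\Omega$, if $\nu$ is large. Finally,
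\[
 \Box_n^{-1}f=u-\Box_n^{-1}\bigl((n^2-n_e^2)\partial_t^2u\bigr),
\]
and $n^2-n_e^2$ is supported in $K$. By regularity, $\Box_n^{-1}f$ is $C^m$ near $\overline\Omega$. This proves (iii).

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}\small

Ahlfors, L. V., 1973, Conformal Invariants: McGraw-Hill.

Berryman, J. G., 1989, Fermat's principle and nonlinear traveltime tomography: Physical Review Letters, {\bf 62}, 2953--2956.

Bunks, C., F. M. Saleck, S. Zaleski, and G. Chavent, 1995, Multiscale seismic waveform inversion: Geophysics, {\bf 60}, 1457--1473.

Choi, Y., and T. Alkhalifah, 2012, Application of multi-source waveform inversion to marine streamer data using the global correlation norm: Geophysical Prospecting, {\bf 60}, 748--758.

Cohen, L. D., 1991, On active contour models and balloons: CVGIP: Image Understanding, {\bf 53}, 211--218.

Cordero-Erausquin, D., R. J. McCann, and M. Schmuckenschl\"ager, 2001, A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb: Inventiones Mathematicae, {\bf 146}, 219--257.

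Croke, C. B., and N. S. Dairbekov, 2004, Lengths and volumes in Riemannian manifolds: Duke Mathematical Journal, {\bf 125}, 1--14.

Friedlander, F. G., 1975, The Wave Equation on a Curved Space-Time: Cambridge University Press.

Gauthier, O., J. Virieux, and A. Tarantola, 1986, Two-dimensional nonlinear inversion of seismic waveforms: numerical results: Geophysics, {\bf 51}, 1387--1403.

Klibanov, M. V., J. Li, and W. Zhang, 2022, Numerical solution of the 3-D travel time tomography problem: arXiv:2209.09420.

Klibanov, M. V., J. Li, T. Niu, and V. G. Romanov, 2026, Global convergence for an $n$-dimensional coefficient inverse problem for a wave-like equation with a single location of the point source: arXiv:2603.27729.

Mahankali, S., 2020, The convexity of optimal transport-based waveform inversion for certain structured velocity models: arXiv:2009.00708.

Mukhometov, R. G., 1981, A problem of reconstructing a Riemannian metric: Siberian Mathematical Journal, {\bf 22}, 420--433.

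Santal\'o, L. A., 1976, Integral Geometry and Geometric Probability: Addison-Wesley.

Stefanov, P., and G. Uhlmann, 2004, Stability estimates for the X-ray transform of tensor fields and boundary rigidity: Duke Mathematical Journal, {\bf 123}, 445--467.

Stolk, C. C., and W. W. Symes, 2003, Smooth objective functionals for seismic velocity inversion: Inverse Problems, {\bf 19}, 73--89.

Symes, W. W., 2020, Wavefield Reconstruction Inversion: an example: arXiv:2003.14181.

Symes, W. W., 2024, Adaptive waveform inversion for transmitted wave data: arXiv:2402.17696.

Symes, W. W., H. Chen, and S. E. Minkoff, 2022, Solution of an acoustic transmission inverse problem by extended inversion: arXiv:2201.08891.

van Leeuwen, T., 2019, A note on extended full waveform inversion: arXiv preprint.

van Leeuwen, T., and F. J. Herrmann, 2013, Mitigating local minima in full-waveform inversion by expanding the search space: Geophysical Journal International, {\bf 195}, 661--667.

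Virieux, J., and S. Operto, 2009, An overview of full-waveform inversion in exploration geophysics: Geophysics, {\bf 74}, WCC1--WCC26.

Warner, M., and L. Guasch, 2016, Adaptive waveform inversion: theory: Geophysics, {\bf 81}, R429--R445.

\endgroup
\end{document}
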